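# Deep P-Splines of Unrestricted Width: Neuron Selection by the Difference Penalty and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep P-splines were proposed so that a difference penalty could replace the choice of network size, but the known convergence rates hold the number of neurons fixed. We determine what the penalty achieves when it is the only restriction on neurons and knots. We consider networks with $d\ge2$ inputs, a fixed number $L\ge 2$ of spline layers, and a fixed bound on the quadratic penalty of order $r\ge2$, completed by a ridge term on its null space. If $r\ge3$ or $L=2$, the minimax mean squared error under uniform design and Gaussian noise is
$$n^{-1+\frac{2d}{(2r+1)(d+1)}+o(1)}.$$
The global minimizer of least squares under the penalty constraint attains this rate for all sufficiently large widths and knot numbers. Under every design and at every fixed depth, its risk is at most $n^{-(2r-1)/(2r+1)+o(1)}$, an exponent free of the dimension. For two layers we also find the minimax risk at every width, up to a factor $n^{o(1)}$. In the remaining case $r=2$, $L\ge3$, we locate the exponent to within $0.02$ and prove that a third layer strictly slows the rate when $d\ge6$.

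*Keywords:* Difference penalty; Kolmogorov–Arnold network; Metric entropy; Minimax rate; Overparameterization

## 1 Introduction

P-splines remove the need to select knots: one takes many and lets a difference penalty control the fit (Eilers and Marx, 1996). Hung, Lin and Calhoun (2025) carried this idea to deep networks. Their Deep P-Spline (DPS) method is motivated by the claim that the penalty also resolves the selection of neurons, avoids the curse of dimensionality, and makes overparameterization harmless. Closely related curvature penalties are used for Kolmogorov–Arnold networks (Liu et al., 2025a; Bagrow, 2026).

Existing theory does not settle this claim. Horowitz and Mammen (2007) and Liu et al. (2025b) obtain the univariate rate $n^{-2r/(2r+1)}$, the latter up to a logarithm, for a fixed number of neurons. The bound of Hung et al. is for a given structure and grows with the number of knots.

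Norm-based bounds do allow large width (Golowich et al., 2018; Zhang and Zhou, 2024; Jacot et al., 2025), but they give rates no faster than $n^{-1/2}$. For shallow ReLU networks with weight decay, the minimax exponent itself tends to $1/2$ as $d$ grows (Parhi and Nowak, 2023). Table 1 gives a comparison.

| Literature | Neuron function | Width | Regularization | Rate |
|---|---|---|---|---|
| Horowitz and Mammen (2007) | Unknown, smooth | Fixed | Roughness | $n^{-2r/(2r+1)}$ |
| Liu et al. (2025b) | Spline | Fixed | Knot number | $(\log n/n)^{2r/(2r+1)}$ |
| Hung et al. (2025) | Spline | Fixed | Difference | Proportional to knot number |
| Golowich et al. (2018) | ReLU-type | Any | Frobenius norms | $n^{-1/2}$ (generalization gap) |
| This paper | Spline | Any | Difference | $n^{-1+\frac{2d}{(2r+1)(d+1)}+o(1)}$ if $r\ge3$ or $L=2$ |

*Table 1: Convergence rates for regularized networks.*

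We show that, at fixed depth and with its null space controlled, the quadratic difference penalty does replace the choice of width. We also find the price. A network of fixed width has $n^{1/(2r+1)}$ effective parameters. When $r\ge3$ or $L=2$, the networks of all widths together have that number raised to the power $2d/(d+1)$, up to $n^{o(1)}$. Thus unrestricted width at most squares the effective number of parameters, whatever the dimension.

The reason is that the quadratic penalty acts on neurons as a concave penalty. Rescaling arguments of this kind are known for weight decay in ReLU networks (Neyshabur et al., 2015; Zhang and Wang, 2023), where they rest on homogeneity of the activation. Here the concavity comes from the order of the differences.

Our upper bound unrolls a deep network into a sparse sum of smooth compositions, and then counts its high-frequency part by induction on depth. It borrows Maurey's sampling argument (Pisier, 1981), its multiscale use for convex hulls (Ball and Pajor, 1990), and an integration by parts from the theory of composition operators (Bourdaud, 1991).

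Section 2 defines the model and explains the neuron selection effect. Section 3 states the convergence theorems, and Section 4 concludes. The proofs are in Appendices A–D.

## 2 Proposed Method

We observe independent pairs $(X_i,Y_i)$, $i\le n$, with
$$Y_i=f_0(X_i)+\epsilon_i,\qquad X_i\sim P\text{ on }[0,1]^d,$$
where $\epsilon_i\sim N(0,\sigma^2)$ is independent of $X_i$. The loss is $\|\hat f-f_0\|_P^2=\int(\hat f-f_0)^2dP$. Throughout, the integers $d,r,L\ge2$ and the numbers $R,\sigma>0$ are fixed.

### 2.1 The Network and Its Penalty

A network with $L$ layers computes
$$z_0=(1,x_1,\dots,x_d),\qquad z_{\ell,i}=\sum_j\phi_{\ell ij}(z_{\ell-1,j}),\qquad f(x)=z_L\in\mathbb R. \tag{1}$$
Each edge function satisfies $\phi(0)=0$, and biases enter through the constant input. Its penalty is
$$\|\phi\|_H^2=\sum_{m=1}^{r-1}\phi^{(m)}(0)^2+\int_{\mathbb R}\phi^{(r)}(y)^2dy .$$
Let $\mathcal F_p$ consist of the functions (1) with at most $p$ neurons in each hidden layer and
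$$\sum_{\ell,i,j}\|\phi_{\ell ij}\|_H^2\le R .$$
The class of unrestricted width is $\mathcal F=\bigcup_p\mathcal F_p$.

For estimation, take $\phi=\sum_kw_kB_k$, where the $B_k$ are B-splines of a fixed degree $D\ge r$ with knot spacing $1/N$. With $\mathbf D_r$ the $r$-th order difference operator, put
$$J_N(\phi)=\sum_{m=1}^{r-1}\phi^{(m)}(0)^2+N^{2r-1}\|\mathbf D_rw\|^2 .$$
The **DPS estimator** $\hat f_{p,N}$ minimizes $\sum_i(Y_i-f(X_i))^2$ over spline networks (1) of width $p$, subject to $\sum_{\ell,i,j}J_N(\phi_{\ell ij})\le R$. All states lie in a fixed interval by Appendix A. Hence only $O(N)$ coefficients per edge matter, and the minimum is attained.

This differs from the objective of Hung et al. in three ways. There is no additional fixed activation, the penalty is imposed as a constraint, and the penalty covers every layer and the polynomial null space. The next subsection shows why some control of the null space is needed.

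### 2.2 How a Quadratic Penalty Selects Neurons

Consider a hidden neuron. Let $\alpha^2$ be the total penalty of its incoming edges, and let $\varrho^2$ be the sum of $\int(\phi^{(r)})^2$ over its outgoing edges. The value of the neuron is $O(\alpha)$. By Taylor's formula, its non-polynomial contribution to the next layer is therefore $O(\alpha^{r-1/2}\varrho)$.

Multiply the incoming edges by $c$ and replace each outgoing $\phi(y)$ by $\phi(y/c)$. This leaves $f$ unchanged and turns $\alpha^2+\varrho^2$ into $c^2\alpha^2+c^{1-2r}\varrho^2$. The minimum over $c$ is a constant multiple of
$$(\alpha^{r-1/2}\varrho)^{4/(2r+1)}.$$
So the non-polynomial contributions are charged an $\ell_q$ penalty with $q=4/(2r+1)<1$. For second differences, $q=4/5$.

If linear incoming edges were free, letting $c\to\infty$ would remove the charge on their neuron altogether. Horowitz and Mammen (2007) noted this scaling obstruction for a single neuron.

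## 3 Convergence Theorems for DPS

Define
$$e_*=1-\frac{2d}{(2r+1)(d+1)},\qquad p_n=n^{\frac{2(d-1)}{(2r+1)(d+1)}} .$$
Write $\mathcal M_n(\mathcal G)=\inf_{\hat f}\sup_{f_0\in\mathcal G}\mathbb E\|\hat f-f_0\|_P^2$. Below, $\tau>0$ is arbitrary. Constants $c,C>0$ may depend on $d,r,L,R,D,\sigma,\tau$ and on any stated density bound, but never on $n,p,N$.

### 3.1 Rates with Unrestricted Width

**Theorem 3.1 (Minimax rate).** *Let $P$ be uniform.*

*(a) If $r\ge3$ or $L=2$, then*
$$c\,n^{-e_*}\le\mathcal M_n(\mathcal F)\le C\,n^{-e_*+\tau}.$$

*(b) If $r=2$ and $L\ge3$, then, with $\kappa_d=\max\{1,4d/(3d+5)\}$,*
$$c\,n^{-\frac{3d+8-3\kappa_d}{5d+8-3\kappa_d}}\le\mathcal M_n(\mathcal F)\le C\,n^{-\frac{3d+4}{5d+4}+\tau}.$$

For two layers and second differences, the exponent is $(3d+5)/(5d+5)$. Part (b) does not give the exact exponent, but its two exponents differ by less than $0.02$ and by $O(d^{-2})$.

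The exception in (b) is real. For $d\ge6$ we have $\kappa_d>1$, so the lower bound in (b) is polynomially larger than the two-layer risk. For $r\ge3$, in contrast, the exponent is the same at every depth $L\ge 2$.

**Theorem 3.2 (The DPS estimator).** *Let $f_0\in\mathcal F$ and $p,N\ge1$. Then*
$$\mathbb E\|\hat f_{p,N}-f_0\|_P^2\le C\big(n^{-e+\tau}+p^{-1/2}+N^{-1}\big) \tag{2}$$
*in each of the following cases:*

*(a) $P$ has a bounded density, $r\ge3$ or $L=2$, and $e=e_*$;*

*(b) $P$ has a bounded density, $r=2$, and $e=(3d+4)/(5d+4)$;*

*(c) $P$ is arbitrary and $e=(2r-1)/(2r+1)$.*

*The term $p^{-1/2}$ may be omitted if $f_0\in\mathcal F_p$.*

No term in (2) grows with $p$ or $N$. Every choice $p\ge n^2$, $N\ge n$ attains the upper bounds of Theorem 3.1, although the network then has far more coefficients than observations.

### 3.2 The Risk as a Function of Width

**Theorem 3.3.** *Let $L=2$ and let $P$ be uniform. For all $n,p\ge 1$,*
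$$c\sqrt{\min(p,p_n)}\;n^{-\frac{2r}{2r+1}}\le\mathcal M_n(\mathcal F_p)\le C\sqrt{\min(p,p_n)}\;n^{-\frac{2r}{2r+1}+\tau}.$$
*The upper bound is attained by $\hat f_{p,N}$ for every $N\ge n$.*

Up to $n^\tau$, the worst-case risk grows like $\sqrt p$ until $p=p_n$ and is flat afterwards. In particular, it has no polynomial peak where the number of coefficients crosses $n$.

### 3.3 The Curse of Dimensionality

Write the exponent in the usual form $e_*=2r/(2r+K_{\rm eff})$. This gives
$$K_{\rm eff}=\frac{4rd}{(2r-1)d+2r+1}<\frac{4r}{2r-1}\le\frac83 .$$
By Theorem 3.2(c), the value $4r/(2r-1)$ bounds the effective dimension for all $d$, all fixed depths and all designs. By Theorem 3.1, it is the smallest such bound. These statements concern exponents; the constants do depend on $d$.

## 4 Conclusion and Future Works

At fixed depth and with its null space controlled, the difference penalty can replace the selection of both knots and neurons. The resulting effective dimension is larger than one but never exceeds $8/3$.

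Three questions remain. The first is the exact exponent for $r=2$ and $L\ge3$. The second is whether the factor $n^\tau$ can be removed. The third concerns implementation. Our results are for a global minimizer with a given budget $R$, and do not cover gradient training or the tuning algorithm of Hung et al.

## Appendix A: The Structure of a Wide Network

Put
$$a=(2r-1)/4>1/2 .$$
Let $\mathcal N(\mathcal G,\varepsilon,|\cdot|)$ be the least number of sets of diameter at most $\varepsilon$ that cover $\mathcal G$. We write $U\lessapprox V$ if $U\le C_\tau\varepsilon^{-\tau}V$ for every $\tau>0$ and all $0<\varepsilon\le1$. When the parameters are $\omega\ge1$ and $0<\eta\le1$, the permitted factor is $(\omega/\eta)^\tau$.

**Periodic extension.** Let $\mathbb T=\mathbb R/4\mathbb Z$ and $E=H^r(\mathbb T)$. Let $\psi_y\in E$ represent evaluation at $y$. Functions in $H^r[0,1]$ or $H^r[-1,1]$ extend to $E$ by bounded linear operators. Extending the first layer in this way defines every network on $\mathbb T^d$.

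For $\ell\le L$, let $\mathcal U_\ell$ be the set of outputs of the extended networks with $\ell$ layers, any width, and penalty at most $R$ in each layer. On the cube, $\mathcal F\subset\mathcal U_L$.

**Stability.** On a bounded interval, $|\phi(y)-\phi(y')|\le C\|\phi\|_H|y-y'|$. By Cauchy–Schwarz, each layer is therefore $C$-Lipschitz in Euclidean norm on bounded sets, whatever its width. Since $\phi(0)=0$, there is a constant $\beta\ge1$ with $|z_\ell(x)|\le\beta$ for all $\ell\le L$ and all $x$.

**Atoms.** Let $k=(r-1)^{L-1}$, and let $\mathcal G_k$ be the unit ball of the mixed Sobolev space $E^{\otimes k}$. Apply the Sobolev embedding one variable at a time. For $G\in\mathcal G_k$ this gives
$$\|\partial^\alpha G\|_\infty\le C\quad(\max_i\alpha_i<r),\qquad|\partial_i^rG(y)|\le v_i(y_i),\quad\|v_i\|_{L^2(\mathbb T)}\le C. \tag{3}$$
We also use the known bound (Belinsky, 1998; Dũng et al., 2018, Chapter 6)
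$$\log\mathcal N(\mathcal G_k,\varepsilon,\|\cdot\|_\infty)\lessapprox\varepsilon^{-1/r}. \tag{4}$$
Define the phases $\mathcal P_\ell$ and the atoms $\mathcal D_\ell$ by
$$\mathcal P_\ell=\{x_1,\dots,x_d\}\cup\beta^{-1}(\mathcal U_1\cup\dots\cup\mathcal U_\ell),$$
$$\mathcal D_\ell=\{G(h_1,\dots,h_k):G\in\mathcal G_k,\ h_i\in\mathcal P_{\ell-1}\}.$$

**Lemma A.1.** *Let $1/2<b<a$. Every $f\in\mathcal U_\ell$ is a finite sum*
$$f=\sum_{\nu\ge1}c_\nu\nu^{-b}g_\nu,\qquad g_\nu\in\mathcal D_\ell,\qquad\sum_\nu c_\nu^2\le C. \tag{5}$$
*If $\ell=2$ and the width is at most $p$, one may take $b=a$ and at most $p+C$ terms.*

*Proof.* Order the neurons of each hidden layer $t$ by decreasing incoming penalty. The $j$-th has incoming penalty at most $R/j$, so $\sqrt j\,z_{t,j}\in\mathcal U_t$. Put $\delta_j=\beta/\sqrt j$. Then $h_{tj}=z_{t,j}/\delta_j$ lies in $\mathcal P_t$ and takes values in $[-1,1]$.

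For an edge $\phi$ leaving this neuron, let $\phi^\circ$ be its Taylor remainder at zero after degree $r-1$. The function $y\mapsto\delta_j^{1/2-r}\phi^\circ(\delta_jy)$ has $H^r[-1,1]$ norm at most $C\|\phi\|_H$. Hence
$$\phi(z_{t,j})=\sum_{m=1}^{r-1}\frac{\phi^{(m)}(0)}{m!}z_{t,j}^m+j^{-a}\langle g,\psi_{h_{tj}}\rangle,\qquad\|g\|_E\le C\|\phi\|_H. \tag{6}$$

Let $\Psi(x)$ be the vector, in a direct sum of copies of $E$, whose components are $\psi_{x_1},\dots,\psi_{x_d}$ and all $j^{-a}\psi_{h_{tj}(x)}$ with $t<\ell$. The constant $1$ is a bounded linear functional of $\Psi$. So each tensor power of $\Psi$ is a bounded linear image of any higher power.

We claim that
$$z_t=A_t\Psi^{\otimes(r-1)^{t-1}},\qquad\|A_t\|_{\rm op}\le C .$$
This is clear for $t=1$. By (6),
$$z_{t+1}=\sum_{m=1}^{r-1}W_m(z_{t,j}^m)_j+W\Psi,$$
where $W_m$ and $W$ have Hilbert–Schmidt norm at most $C$. The vector $(z_{t,j}^m)_j$ is the diagonal of $z_t^{\otimes m}$. Taking the diagonal is a contraction, and $\|A_t^{\otimes m}\|_{\rm op}=\|A_t\|_{\rm op}^m$. The claim follows by induction.

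Thus $f=\langle T,\Psi^{\otimes k}\rangle$ with $\|T\|\le C$. Enumerate the components of $\Psi$ as $w_m\psi_{h_m}$, with $w_m\le Cm^{-a}$. Then
$$f=\sum_{\mathbf m}w_{m_1}\cdots w_{m_k}T_{\mathbf m}(h_{m_1},\dots,h_{m_k}),\qquad\sum_{\mathbf m}\|T_{\mathbf m}\|_{E^{\otimes k}}^2\le C .$$
At most $u(1+\log u)^{k-1}$ multi-indices have product at most $u$. Therefore the $\nu$-th largest weight is at most $C\nu^{-b}$, which proves (5).

If $\ell=2$, the polynomial terms in (6) involve only the components $\psi_{x_i}$, and so give a bounded number of atoms. The remainders give $p$ atoms with weights $j^{-a}$. ∎

**Lemma A.2.** *Let $G\in\mathcal G_k$. Suppose each $h_i$ is either a coordinate of $x$, or a function with values in $[-1,1]$ and $\|h_i\|_{H^r}+\|\nabla h_i\|_\infty\le C_0$. Then*
$$\|G(h)\|_{H^r}+\|\nabla [G(h)]\|_\infty+\max_i\|(\partial_iG)(h)\|_{H^{r-1}}\le C(C_0).$$
*Consequently, $\mathcal U_\ell$ and $\mathcal D_\ell$ are bounded in $H^r(\mathbb T^d)\cap W^{1,\infty}(\mathbb T^d)$.*

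*Proof.* By approximation we may take $G$ smooth. The gradient bound follows from (3). On the torus it suffices to bound pure derivatives, so let $\partial$ denote differentiation in one coordinate of $x$.

Expand $\partial^r[G(h)]$ and $\partial^{r-1}[(\partial_iG)(h)]$ by the chain rule. Each term is a derivative of $G$ of order at most $r$, multiplied by a product $\prod_s\partial^{m_s}h_{i_s}$ with $m_s\ge1$ and $\sum_s m_s\le r$.

The Gagliardo–Nirenberg inequality bounds $\partial^mh_i$ in $L^{2(r-1)/(m-1)}$, read as $L^\infty$ for $m=1$. By Hölder's inequality, each product is bounded in $L^2$. By (3), this controls every term except
$$(\partial_i^rG)(h)\,(\partial h_i)^m,\qquad m\in\{r-1,r\}.$$

If $h_i$ is a coordinate, (3) controls this term too. Otherwise put $V(y)=\int_0^yv_i^2$, which is bounded on $[-1,1]$. Since $m\ge1$ and $\partial h_i$ is bounded, the squared $L^2$ norm of the term is at most a constant times
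$$\int v_i(h_i)^2(\partial h_i)^2=\int\partial[V(h_i)]\,\partial h_i=-\int V(h_i)\,\partial^2h_i\le C .$$

The last assertion follows by induction on $\ell$, because $\sum_\nu|c_\nu|\nu^{-b}\le C$ in (5). ∎

## Appendix B: Entropy Bounds

**Lemma B.1.** *Let $|\cdot|$ be a Hilbertian seminorm, with $\theta=1$, or the maximum over a finite set $Q$, with $\theta=\sqrt{\log(2|Q|)}$. Let $b>1/2$, $0<\gamma\le2$ and $A\ge1$. Suppose that $|g|\le1$ on $\mathcal D$ and*
$$\log\mathcal N(\mathcal D,\eta,|\cdot|)\le A\eta^{-\gamma}\qquad(0<\eta\le1).$$
*For $q\le\infty$, let $\mathcal S$ consist of the finite sums $\sum_{\nu\le q}c_\nu\nu^{-b}g_\nu$ with $g_\nu\in\mathcal D$ and $\sum c_\nu^2\le1$. Then, for $0<\eta\le1$ and $\Lambda=1+\log(1/\eta)$,*
$$\log\mathcal N(\mathcal S,C\theta\Lambda^2\eta,|\cdot|)\le C\Lambda^3A\,\eta^{-\gamma}\sup_{1\le M\le q}M^{1-b\gamma},$$
*where $C$ depends only on $b$ and $\gamma$.*

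*Proof.* Using nets of radius $2^{-i}$, write each $g\in\mathcal D$ as a series $\sum_{i\ge1}g^{(i)}$. Here $|g^{(i)}|\le3\cdot2^{-i}$, and $g^{(i)}$ belongs to a fixed set of log-cardinality at most $2A2^{i\gamma}$.

For dyadic $M\le q$, consider the component
$$\sum_{M\le\nu<2M}c_\nu\nu^{-b}g_\nu^{(i)}.$$
The seminorms of its terms add up to at most $u=3M^{1/2-b}2^{-i}$. The components with $u<\eta$ contribute at most $C\Lambda\eta$ in total, and we discard them. At most $C\Lambda^2$ components remain.

Each remaining component can be approximated within $C\theta\eta$ in two ways.

1. List its $M$ elements and round their coefficients to multiples of $\eta/M$. Since $u\ge\eta$ implies $\log M\le C\Lambda$, the logarithm of the number of choices is at most $C\Lambda MA2^{i\gamma}$.
2. Replace it by an average of $s=\lceil u^2/\eta^2\rceil$ sampled signed elements, allowing zero. The error is at most $C\theta u/\sqrt s$, by the variance identity in the Hilbertian case and by Hoeffding's inequality and a union bound in the other. The logarithm of the number of choices is at most $CsA2^{i\gamma}$.

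Put $t=M^{-b}2^{-i}/\eta$. Then
$$\min(M,s)\le CM\min(1,t^2)\le CMt^\gamma .$$
The cheaper method therefore costs at most $C\Lambda AM^{1-b\gamma}\eta^{-\gamma}$. Sum the errors and the costs over the components. ∎

**Proposition B.2.** *For $\ell\le L$,*
$$\log\mathcal N(\mathcal U_\ell,\varepsilon,\|\cdot\|_\infty)\lessapprox\varepsilon^{-1/a}. \tag{7}$$
*For $\ell=1$, the exponent $1/a$ may be replaced by $1/r$. If $L=2$, then uniformly in $p$,*
$$\log\mathcal N(\mathcal F_p,\varepsilon,\|\cdot\|_\infty)\lessapprox p^{1-a/r}\varepsilon^{-1/r}. \tag{8}$$

*Proof.* The case $\ell=1$ follows from (4). Suppose (7) holds for all smaller depths. Functions in $\mathcal G_k$ are uniformly Lipschitz, and $1/r<1/a$. So $\mathcal D_\ell$ has entropy at most $C\varepsilon^{-1/b}$ for every $b\in(1/2,a)$.

After normalizing by constants, apply Lemmas A.1 and B.1 with $\gamma=1/b$, $q=\infty$, and $Q$ a grid of mesh $\varepsilon$. Since $\mathcal U_\ell$ is uniformly Lipschitz, a cover on the grid gives a cover in supremum norm. Taking $b$ arbitrarily close to $a$ proves (7).

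For (8), note that $\mathcal D_2$ has entropy $\lessapprox\varepsilon^{-1/r}$. Apply the same argument with $b=a$, $q=p+C$, and $\gamma$ slightly larger than $1/r$. ∎

To obtain the dependence on $d$, we treat low and high frequencies separately. Let $\Pi_\omega$ be the Fourier projection on $\mathbb T^d$ onto degrees at most $\omega$ in each variable, and put
$$|f|_\omega=\|f-\Pi_\omega f\|_2 .$$

**Proposition B.3.** *Let $\kappa=1$ if $r\ge3$ or $L=2$, and $\kappa=4/3$ otherwise. For $\ell\le L$, $\omega\ge1$ and $0<\eta\le1$,*
$$\log\mathcal N(\mathcal U_\ell,\omega^{-r}\eta,|\cdot|_\omega)\lessapprox\omega^\kappa\eta^{-1/a}. \tag{9}$$
*Consequently,*
$$\log\mathcal N(\mathcal U_L,\varepsilon,\|\cdot\|_2)\lessapprox\varepsilon^{-\gamma},\qquad\gamma=\frac d{r+a(d-\kappa)}. \tag{10}$$

*Proof.* For $\omega<4$, (9) follows from (7). Assume $\omega\ge4$ and argue by induction on $\ell$.

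*Step 1: a product estimate.* Let $V$ be a de la Vallée Poussin operator of degree at most $\omega/2$ that reproduces degree $\omega/4$. It is uniformly bounded on $L^2$ and $L^\infty$. Write
$$\Gamma u=(\Gamma-V\Gamma)u+(V\Gamma)(u-\Pi_{\omega/2}u)+(V\Gamma)\Pi_{\omega/2}u .$$
The last term has degree at most $\omega$. Hence
$$|\Gamma u|_\omega\le C\omega^{1-r}\|\Gamma\|_{H^{r-1}}\|u\|_\infty+C\|\Gamma\|_\infty|u|_{\omega/2}. \tag{11}$$

*Step 2: the atoms.* Take $G(h),\tilde G(\tilde h)\in\mathcal D_\ell$ such that $h_i=\tilde h_i$ whenever either is a coordinate. Put $u_i=h_i-\tilde h_i$. Then
$$G(h)-G(\tilde h)=\sum_i\Gamma_iu_i,\qquad\Gamma_i=\int_0^1(\partial_iG)(\tilde h+tu)\,dt .$$
By (3) and Lemma A.2, each $\Gamma_i$ is bounded in $L^\infty\cap H^{r-1}$. Thus (11) gives
$$|G(h)-\tilde G(\tilde h)|_\omega\le C\|G-\tilde G\|_\infty+C\sum_i\big(\omega^{1-r}\|u_i\|_\infty+|u_i|_{\omega/2}\big).$$
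To make this $O(\omega^{-r}\eta)$, intersect three covers, keeping each coordinate in a cell of its own.

- Cover $G$ in supremum norm at scale $\omega^{-r}\eta$. By (4), the entropy is $\lessapprox\omega\eta^{-1/r}$.
- Cover the phases in supremum norm at scale $\eta/\omega$. By Proposition B.2, the entropy is $\lessapprox(\omega/\eta)^{\gamma'}$, where $\gamma'=1/r$ if $L=2$ and $\gamma'=1/a$ otherwise. In every case $\gamma'\le\min(\kappa,1/a)$.
- Cover the phases in $|\cdot|_{\omega/2}$ at scale $\omega^{-r}\eta$. By induction, the entropy is $\lessapprox\omega^\kappa\eta^{-1/a}$.

For $\ell=1$ all phases are coordinates, and only the first cover is needed. It follows that $\mathcal D_\ell$ satisfies the bound (9).

*Step 3: the sum.* By Lemma A.2, $|g|_\omega\le C\omega^{-r}$ on $\mathcal D_\ell$. Apply Lemma B.1 to $\omega^r\mathcal D_\ell/C$ with $\gamma=1/b$, $q=\infty$ and $A=C\omega^{\kappa+\tau}$. Here $b<a$ is arbitrarily close to $a$. Together with Lemma A.1, this proves (9).

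*Step 4: low frequencies.* Choose $\omega$ and $\eta$ by
$$\eta=\omega^{-a(d-\kappa)},\qquad\varepsilon=\omega^{-r}\eta .$$
Then $\omega^\kappa\eta^{-1/a}=\omega^d=\varepsilon^{-\gamma}$. The set $\Pi_\omega\mathcal U_L$ is bounded and lies in a space of dimension $O(\omega^d)$, so its entropy is at most $C\omega^d\log(C/\varepsilon)$. Combining the two covers proves (10). ∎

## Appendix C: Upper Bounds

**Lemma C.1.** *Every spline network allowed in the definition of $\hat f_{p,N}$ belongs to $\mathcal F_p$. Every $f\in\mathcal F_p$ is within $CN^{-1/2}$ of such a network in supremum norm. Every $f\in\mathcal F$ is within $Cp^{-1/4}$ of $\mathcal F_p$ in supremum norm.*

*Proof.* Let $\tilde B_k$ be the B-splines of degree $D-r$. They are nonnegative, sum to one, and have integral $1/N$. Up to an index shift, a spline with coefficients $w$ has $r$-th derivative $\sum_kc_k\tilde B_k$, where $c=N^r\mathbf D_rw$. Jensen's inequality gives $\|\phi\|_H^2\le J_N(\phi)$, which proves the first assertion.

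Given a general $\phi$, define a spline $s$ with the same Taylor polynomial of degree $r-1$ at zero and with
$$s^{(r)}=S\phi^{(r)},\qquad Sg=\sum_kN\langle g,\tilde B_k\rangle\tilde B_k .$$
Jensen's inequality now gives $J_N(s)\le\|\phi\|_H^2$.

The operator $S$ is self-adjoint. For an interval $I$, the function $S1_I-1_I$ is bounded by one and vanishes outside $O(1/N)$-neighborhoods of the endpoints of $I$. Hence
$$\|(s-\phi)^{(r-1)}\|_\infty\le CN^{-1/2}\|\phi\|_H .$$
Integrating from zero gives $|s(y)-\phi(y)|\le CN^{-1/2}\|\phi\|_H|y|$ for $|y|\le\beta$. Cauchy–Schwarz and stability prove the second assertion.

For the third, the case $p=1$ follows from boundedness. Otherwise let $q=\lfloor p/2\rfloor$, and order one hidden layer as in Lemma A.1. Replace each edge leaving a neuron $j>q$ by its linear part. This does not increase the penalty. Since
$$|\phi(y)-\phi'(0)y|\le C\|\phi\|_H|y|^{3/2},$$
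the next state changes by at most $C(\sum_{j>q}j^{-3/2})^{1/2}\le Cq^{-1/4}$.

These neurons now act through a matrix $W$. Let the rows of $U$ be its leading right singular vectors, at most $q$ in number. Replace the neurons $z_{>q}$ by $Uz_{>q}$, and replace $W$ by $WU^\top$. Neither the incoming nor the outgoing penalty increases. The error is at most
$$\beta\|W(I-U^\top U)\|_{\rm op}\le Cq^{-1/2}.$$
Repeat this for every hidden layer and use stability. ∎

**Lemma C.2.** *Let $f_0$ and a class $\mathcal G$ be bounded by $\beta$, and let $1/n\le\rho\le1$. Suppose that*
$$\log\mathcal N(\mathcal G,\varepsilon,\|\cdot\|_P)\le Cn\rho^2/\varepsilon^2\qquad(\rho\le\varepsilon\le\sqrt\rho), \tag{12}$$
$$\log\mathcal N(\mathcal G,\varepsilon,\|\cdot\|_\infty)\le Cn\rho/\varepsilon\qquad(\rho\le\varepsilon\le1). \tag{13}$$
*Then least squares over $\mathcal G$ has risk at most $C\rho\log(2n)+2\inf_{g\in\mathcal G}\|g-f_0\|_P^2$.*

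*Proof.* Let $\ell_f=(Y-f(X))^2-(Y-f_0(X))^2$, so that $\mathbb E\ell_f=\|f-f_0\|_P^2$. Let $Z(f)$ be this expectation minus the sample mean of $\ell_f$.

The difference $\ell_f-\ell_g=(g-f)(2Y-f-g)$ satisfies Bernstein's moment condition, with variance $C\|f-g\|_P^2$ and scale $C\|f-g\|_\infty$. Consider at most $e^m$ pairs, $m\ge1$, whose distances in these two norms are at most $u$ and $v$. Then (Boucheron et al., 2013, Corollary 2.6)
$$\mathbb E\max|Z(f)-Z(g)|\le C\big(u\sqrt{m/n}+vm/n\big). \tag{14}$$

Let $J=\lfloor\log_2(1/\rho)\rfloor$. For $0\le j\le J$, conditions (12) and (13) give a partition of $\mathcal G$ into at most $\exp(C2^jn\rho)$ cells. Each cell has $L^2(P)$ diameter at most $\sqrt\rho\,2^{-j/2}$ and uniform diameter at most $2^{-j}$. Let $\pi_jf$ be a representative of the cell containing $f$.

By (14), each level satisfies
$$\mathbb E\sup_f|Z(\pi_jf)-Z(\pi_{j-1}f)|\le C\rho .$$
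Since $\|f-\pi_Jf\|_\infty\le2\rho$, we also have $\mathbb E\sup_f|Z(f)-Z(\pi_Jf)|\le C\rho$.

For a sufficiently small constant $\lambda>0$, Bernstein's condition gives
$$\mathbb E\exp\{\lambda n(Z(g)-\tfrac14\|g-f_0\|_P^2)\}\le1 .$$
The expected maximum of $Z(g)-\frac14\|g-f_0\|_P^2$ over the representatives at level zero is therefore at most $C\rho$. Adding these bounds and using $\|f-\pi_0f\|_P^2\le\rho$ yields
$$\mathbb E\sup_{f\in\mathcal G}\big\{Z(f)-\tfrac12\|f-f_0\|_P^2\big\}\le C\rho\log(2n).$$
Finally, the least squares property gives $\mathbb E\|\hat f-f_0\|_P^2\le\mathbb EZ(\hat f)+\|g-f_0\|_P^2$ for every $g\in\mathcal G$. ∎

**Proof of Theorem 3.2 and of the upper bounds in Theorems 3.1 and 3.3.** An $L^2(P)$ entropy bound $CA\varepsilon^{-\gamma}$, with $\gamma<2$ and $1\le A\le n$, implies (12) with
$$\rho=(A/n)^{2/(2+\gamma)}.$$

For a bounded density, use (10) with $A=1$ and an arbitrarily small increase in $\gamma$. The exponent $2/(2+\gamma)$ equals $e_*$ when $\kappa=1$. It equals $(3d+4)/(5d+4)$ when $r=2$ and $\kappa=4/3$. For arbitrary $P$, use (7), which gives the exponent $2a/(2a+1)=(2r-1)/(2r+1)$.

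Condition (13) follows from (7). If $r\ge3$, this is immediate because $1/a<1$. If $r=2$, it suffices that $\rho\ge n^{-b}$ for some $b<3/4$. This holds because all the exponents above are at most $11/15$ when $d\ge2$.

Lemmas C.1 and C.2 now prove Theorem 3.2. Taking $p$ and $N$ large proves the upper bounds in Theorem 3.1.

For Theorem 3.3 with $p>p_n$, use Theorem 3.2(a) and the identity $\sqrt{p_n}\,n^{-2r/(2r+1)}=n^{-e_*}$. For $p\le p_n$, use (8) with $A=p^{1-a/r}$ and $\gamma$ slightly larger than $1/r$. Condition (13) holds because $\gamma<1$ and $A\le n\rho$. Since $A^{2r/(2r+1)}=\sqrt p$, the stated bound follows. ∎

## Appendix D: Lower Bounds

Here $P$ is uniform. We use the multivariate Ingham inequality (Kahane, 1962; Komornik and Loreti, 2005, Chapter 8). It provides an integer $\Delta=\Delta(d)$ with the following property: if finitely many frequencies $\lambda\in\mathbb R^d$ are pairwise at distance at least $\Delta$, then
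$$\Big\|\sum_\lambda c_\lambda e^{2\pi i\lambda\cdot x}\Big\|_P^2\asymp\sum_\lambda|c_\lambda|^2,$$
with constants depending only on $d$.

**Lemma D.1.** *Suppose $c_1|t|^2\le\|\sum_{i=1}^mt_ie_i\|_P^2\le C_1|t|^2$ for all $t\in\mathbb R^m$. Let $s$ be uniform on $\{-1,1\}^m$, and let $f_s\in\mathcal G$ satisfy*
$$\mathbb E\Big\|f_s-A\sum_is_ie_i\Big\|_P^2\le c_1A^2m/16 .$$
*There is $c_2=c_2(C_1,\sigma)>0$ such that $nA^2\le c_2$ implies $\mathcal M_n(\mathcal G)\ge c_1A^2m/16$.*

*Proof.* The mutual information between $s$ and the data is at most $n\,\mathbb E\|f_s\|_P^2/(2\sigma^2)$. This is at most $m/10$ if $c_2$ is small. By independence of the signs and Fano's inequality, any decoder errs on at least $m/4$ signs on average.

Decode by projecting $\hat f$ on the span of the $e_i$ and taking the signs of the coefficients. This shows that
$$\mathbb E\Big\|\hat f-A\sum_i s_ie_i\Big\|_P^2\ge c_1A^2m/4 .$$
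Now apply $\|u-v\|^2\ge\frac12\|u\|^2-\|v\|^2$. ∎

In both constructions below, each layer has penalty at most $R/L$. Any further layers consist of one linear edge with slope $\sqrt{R/L}$, which changes only constants.

**Two layers.** Take integers $\omega\ge1$ and $M\le\omega^{d-1}$. Choose $M$ distinct vectors $\mu\in\{1,\dots,\omega\}^{d-1}$. For these $\mu$ and for integers $\omega\le j<2\omega$, put
$$t_\mu(x)=1+x_1+\mu\cdot(x_2,\dots,x_d)/\omega,\qquad e_{j\mu}(x)=\cos(2\pi\Delta j\,t_\mu(x)).$$
The frequencies $\pm\Delta j(1,\mu/\omega)$ are $\Delta$-separated. So these $M\omega$ functions satisfy the norm equivalence in Lemma D.1.

Let the hidden neurons be $\delta t_\mu$, where $\delta=cM^{-1/2}$. Their total penalty is at most $(d+1)c^2$. Fix a smooth function $\chi$ that equals one on $[1,d+3]$ and has compact support in $(0,\infty)$. Give neuron $\mu$ the outgoing edge
$$\phi_\mu(y)=A\chi(y/\delta)\sum_js_{j\mu}\cos(2\pi\Delta jy/\delta).$$
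The output is $A\sum_{j,\mu}s_{j\mu}e_{j\mu}$. By the Leibniz rule and orthogonality over each period,
$$\|\phi_\mu\|_H^2\le C\delta^{1-2r}A^2\omega^{2r+1}.$$
The budget is therefore respected with
$$A=cM^{-(2r+1)/4}\omega^{-(2r+1)/2}. \tag{15}$$

Choose $M=\lfloor\min(p,p_n)\rfloor$ and $\omega=\lceil n^{1/(2r+1)}M^{-1/2}\rceil$. Then $M\le\omega^{d-1}$ and $A^2\asymp1/n$, and $nA^2\le c_2$ for small $c$. Lemma D.1 gives
$$\mathcal M_n(\mathcal F_p)\ge cM\omega/n\ge c\sqrt M\,n^{-2r/(2r+1)} .$$
This proves the lower bounds in Theorem 3.3, in Theorem 3.1(a), and in Theorem 3.1(b) when $\kappa_d=1$.

**Three layers, $r=2$.** The additional information is placed in the phases of the second hidden layer. Use the preceding first layer with $\omega=u$ and $M=u^{d-1}$, and add $d+1$ neurons carrying a small constant multiple of $(1,x)$. Put
$$v=\lceil u^{(3d+1)/4}\rceil,\qquad\Omega=10\Delta uv,\qquad A_1=c_3u^{-5(d+1)/4},$$
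where $c_3\le1$ is small.

For each $\xi\in\{1,\dots,v\}^d$, take independent signs and define
$$\vartheta_\xi=A_1\sum_{j,\mu}s_{\xi j\mu}e_{j\mu}.$$
Then $|\vartheta_\xi|\le A_1u^d\le1$. By (15), each $\vartheta_\xi$ can be computed from the common first layer with incoming penalty $O(1)$.

The second layer consists of the $2v^d$ neurons
$$\delta_2\,(2+\xi\cdot x/v\pm\vartheta_\xi),\qquad\delta_2=cv^{-d/2}.$$
Give them the outgoing edges $\pm\frac12A_2\chi(y/\delta_2)\sin(2\pi\Omega y/\delta_2)$. These edges have total penalty at most $Cv^d\delta_2^{-3}A_2^2\Omega^4$, so we may take $A_2=cv^{-5d/4}\Omega^{-2}$. The output is
$$f_s=A_2\sum_\xi\cos(20\pi\Delta u\,\xi\cdot x)\sin(2\pi\Omega\vartheta_\xi).$$

Replacing each sine by its argument gives a signed sum of the $m=(uv)^d$ functions
$$\cos(20\pi\Delta u\,\xi\cdot x)\,e_{j\mu}(x),$$
with amplitude $A=2\pi\Omega A_1A_2$. Their frequencies $\pm10\Delta u\xi\pm\Delta j(1,\mu/u)$ are $\Delta$-separated, so the norm equivalence in Lemma D.1 holds.

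Put $\zeta=\Omega A_1u^{d/2}$, so that $\zeta\asymp c_3$. At each $x$, the errors $\sin(2\pi\Omega\vartheta_\xi)-2\pi\Omega\vartheta_\xi$ are independent over $\xi$ and have mean zero. By Khintchine's inequality, their second moments are at most $C\zeta^6$. The expected squared linearization error is thus at most
$$CA_2^2v^d\zeta^6\le C\zeta^4A^2m .$$
For small fixed $c_3$, Lemma D.1 applies.

Let $\kappa=4d/(3d+5)$. Then $m\asymp\Omega^d$, $v^d\asymp\Omega^{d-\kappa}$, and
$$A^2m\asymp\Omega^{-4-\frac32(d-\kappa)}.$$
Choose $u$ so that $A^2\asymp1/n$ and $nA^2\le c_2$. Lemma D.1 gives
$$\mathcal M_n(\mathcal F)\ge c\,n^{-\frac{3d+8-3\kappa}{5d+8-3\kappa}},$$
which completes the proof of Theorem 3.1(b). ∎
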